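# Sharp Smoothness Thresholds for Derivative Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laud, Pankova and Pettai showed that a real function on a Banach space can be released with $\epsilon$-differential privacy and error proportional to a $\beta$-smooth upper bound on its derivative, provided that $\beta<\epsilon/2$. Later noise distributions reach $\beta<\epsilon/m$ for $m$-dimensional outputs. We pass this limit, which no choice of noise distribution can do, and find the true threshold in every Banach space. It is $2\epsilon/(mK)$, where $K$ is the finite Kottman constant of the space. We also find the threshold for each moment of the error.

For table queries whose derivative is bounded row by row, the threshold is larger. If rows are combined by the $\ell_1$-norm, it is $2\epsilon/m$, and a linear-time mechanism works up to it. We determine it for every $\ell_p$-combination with $p<\infty$; for $p=2$ it is $\sqrt{2m+4}\,\epsilon/m$. All error constants are independent of the number of rows.

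## 1 Introduction

Differential privacy (DP) limits how fast the distribution of a released value may change with the database. It is usually obtained by adding noise proportional to the sensitivity of the query. As the sensitivity can vary greatly between databases, one wants the noise to follow the sensitivity at the actual input. The noise level must then itself vary slowly, or it would reveal the input.

Laud, Pankova and Pettai [12] developed this approach for databases that are points of a Banach space. They take an upper bound $c$ on the norm of the derivative of the query, such that $\ln c$ is $\beta$-Lipschitz. Their main theorem gives $\epsilon$-DP with error proportional to $c(x)$ whenever $\beta<\epsilon/2$. The admissible range of $\beta$ matters because a sensitive region at distance $\rho$ contributes to $c(x)$ with weight $e^{-\beta\rho}$. Doubling $\beta$ squares this weight.

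Subsequent work has extended the range to $\beta<\epsilon/m$ for queries with values in $\mathbb R^m$. We show that no rule using only $f(x)$ and $c(x)$ works for $\beta>\epsilon/m$. Nevertheless, *the hypotheses of [12] suffice for larger $\beta$*. Our mechanisms usually add noise to the true answer, and with a small probability return a noisy answer for a nearby database instead.

Our main theorem (Sec. 4) says that the $\alpha$-th moment of the error can be kept within $O(c(x)^\alpha)$ if
$$\epsilon>\bigl(\alpha+\kappa(X)\,(m-\alpha)_+\bigr)\beta ,$$
and that no mechanism achieves this in general if the inequality is reversed. Here $\kappa(X)\in[0,1]$ is half of the finite Kottman constant of the input space. For comparison, [12] needs $m=1$ and $\epsilon>(\alpha+2)\beta$. For real queries on Euclidean spaces we obtain the range $\beta<\sqrt2\,\epsilon$, with constants independent of the dimension. Above this threshold, the constant must grow exponentially with the dimension.

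Typical SQL aggregates have more structure (Sec. 5). For real-valued ones, the threshold is $2\epsilon$ under the $\ell_1$-combination of rows, and $\sqrt6\,\epsilon$ under the $\ell_2$-combination. In the first case our mechanism evaluates the query only once. In the second case the gain over $\epsilon/m$ grows without bound with $m$. Sec. 6 gives a query for which the error is nearly squared.

## 2 Related Work

DP is due to Dwork et al. [8], and its form for general metrics to Chatzikokolakis et al. [6]. Smooth upper bounds were introduced by Nissim et al. [15]. They were carried to derivatives in [12], and to general metric spaces by Liang and Yi [13].

Better noise distributions have mainly been studied for discrete neighbour relations. Bun and Steinke [4] proposed Student's $t$ noise, and also noise with a random scale for concentrated DP. The PolyPlace distribution of Hladík and Tětek [10] works for all $\beta<\epsilon$ and has finite moments of all orders below $\epsilon/\beta$. Like them, we prove privacy by integrating an infinitesimal privacy loss. The recent distributions of Yamamoto and Shibuya [17] cover $m$-dimensional outputs and require $m\beta<\epsilon$. These are the closest results to ours. All of them use only the value of the query and of its smooth bound.

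The inverse sensitivity mechanism [1] and Durfee's refinement [7] do examine the query at other databases. They are exponential mechanisms with exponent $\epsilon/2$. Borgs et al. [3] extend private algorithms by an envelope of densities, and likewise pay a factor of two for normalization. We use a similar envelope, but only as a small component of a mixture, which makes the cost of normalization arbitrarily small. Mixing in a *fixed* distribution to obtain pure DP is a known device; see Lin et al. [14].

Our lower bounds use the packing argument of Hardt and Talwar [9], and we perturb rows with their $K$-norm noise. Boedihardjo et al. [2] relate the worst-case accuracy of metric privacy to packing properties of the metric space. The geometric constant that we need goes back to Kottman [11]; see also Castillo and Papini [5].

## 3 Preliminaries

### 3.1 Sensitivity and differential privacy

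Let $X\ne\{0\}$ be a real Banach space and $U\subseteq X$ a convex set. The output space $\mathbb R^m$ carries an arbitrary norm $|\cdot|$. We scale Lebesgue measure so that its unit ball has volume $1$; thus $\int\varphi(|z|)\,dz=\int_0^\infty\varphi(t)\,mt^{m-1}dt$. The parameters $\alpha,\beta,\epsilon$ are positive, and $t_+=\max\{t,0\}$.

**Definition 1 (differential privacy).** A mechanism $M$ on $U$ is *$\epsilon$-DP* if $\Pr[M(x)\in S]\le e^{\epsilon\|x-x'\|}\Pr[M(x')\in S]$ for all $x,x'\in U$ and all measurable $S$.

**Definition 2 (smoothness, derivative sensitivity).** A function $F\ge0$ on $U$ is *$\beta$-smooth* if $F(x)\le e^{\beta\|x-x'\|}F(x')$ for all $x,x'$. The *derivative sensitivity* of $f:U\to\mathbb R^m$ is
$$\mathrm{DS}_f(x)=\limsup_{x'\to x}\frac{|f(x')-f(x)|}{\|x'-x\|}.$$
We call $(f,c)$ a *$\beta$-pair* if $c$ is positive and $\beta$-smooth, and $\mathrm{DS}_f\le c$.

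If $U$ is open and $f$ is Fréchet differentiable, then $\mathrm{DS}_f(x)=\|df_x\|$, as in [12].

**Theorem 1 ([12], Theorem 3).** *Let $(f,c)$ be a $\beta$-pair on an open convex set, with $f$ real-valued and Fréchet differentiable. Let $b>0$, $\gamma>1$, and let $\eta$ have density proportional to $1/(1+|z|^\gamma)$. Then $f(x)+c(x)\eta/b$ is $(\gamma+1)(b+\beta)$-DP.*

The next definition isolates what such a theorem provides.

**Definition 3 (accuracy, feasibility).** A mechanism $M$ is *$(\alpha,C)$-accurate* for a $\beta$-pair $(f,c)$ if
$$\mathbf E\,|M(x)-f(x)|^\alpha\le\bigl(C\,c(x)/\beta\bigr)^\alpha\qquad\text{for all }x.$$
A class of $\beta$-pairs is *$(\epsilon,\alpha)$-feasible* if, for one constant $C$, each member has an $\epsilon$-DP, $(\alpha,C)$-accurate mechanism.

By Markov's inequality, accuracy for any $\alpha>0$ gives error $O(c(x)/\beta)$ at every fixed confidence level. The noise in Theorem 1 has a finite $\alpha$-th moment iff $\gamma>\alpha+1$, so that theorem gives feasibility for $\epsilon>(\alpha+2)\beta$.

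We use two conventions. First, multiplying the norm of $X$ by $\beta$ turns $(c,\beta,\epsilon)$ into $(c/\beta,1,\epsilon/\beta)$. Hence **we take $\beta=1$ in all proofs**.

Second, $\dot F$ denotes the derivative of $F$ along a segment traversed at unit speed. The functions that we differentiate are Lipschitz on segments, and inequalities between derivatives are meant almost everywhere. Such a function $F\ge0$ is $\mu$-smooth iff $|\dot F|\le\mu F$ on all segments. A $1$-pair satisfies $|\dot f|\le c$ and $|\dot c|\le c$. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it, so the cases of a piecewise formula can be treated separately.

### 3.2 Norms and Banach spaces

**Definition 4.** Let $N_X(k)\le\infty$ be the supremum of the sizes of finite subsets of the closed unit ball of $X$ with all pairwise distances greater than $2k$. Put $\kappa(X)=\inf\{k>0:N_X(k)<\infty\}$.

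The number $2\kappa(X)$ is the *finite Kottman constant* [5]. Clearly $\kappa(X)\le1$, and $\kappa(X)=0$ in finite dimension. Spaces with $\kappa(X)<1$ are called P-convex. They include all uniformly convex and all uniformly smooth spaces [11].

Throughout, $q$ is the exponent dual to $p$. The following facts are classical (cf. [16]); App. A.1 has a proof.

**Proposition 1.** *For $1\le p<\infty$, the constant $\kappa=\kappa(\ell_p)$ equals $2^{-1/\max\{p,q\}}$. For each $\theta\in(0,1)$, the space $\ell_p^n$ contains $e^{\Omega(n)}$ vectors with*
$$\theta<\|u_i\|\le1,\qquad\|u_i-u_j\|>2\theta\kappa\quad(i\ne j).\tag{1}$$

## 4 The Threshold for Derivative Sensitivity

### 4.1 The main theorem

Write
$$\Gamma_\alpha(k)=\alpha+k\,(m-\alpha)_+ .$$

**Theorem 2.** *Let $X$ be a Banach space.*

*(a) If $\epsilon>\Gamma_\alpha(\kappa(X))\,\beta$, then the class of all $\beta$-pairs on convex subsets of $X$ is $(\epsilon,\alpha)$-feasible. The constant depends only on $X,m,\alpha$ and $\epsilon/\beta$.*

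*(b) If $\epsilon<\Gamma_\alpha(\kappa(X))\,\beta$, then this class is not $(\epsilon,\alpha)$-feasible, even if restricted to continuously differentiable $f$ defined on all of $X$.*

Letting $\alpha\to0$ gives the threshold $\beta=\epsilon/(m\kappa(X))$. For finite databases, the theorem describes the dependence on the dimension.

**Corollary 1.** *Let $1\le p<\infty$. The best accuracy constant for $\beta$-pairs on $\ell_p^n$ is bounded in $n$ if $\epsilon>\Gamma_\alpha(2^{-1/\max\{p,q\}})\beta$. It is at least $e^{\Omega(n)}$ if the inequality is reversed.*

In contrast, a better noise distribution cannot give a coefficient below $\Gamma_\alpha(1)=\max\{\alpha,m\}$.

**Proposition 2.** *Suppose that a rule assigns an output distribution to each value of $(f(x),c(x))$, and is $\epsilon$-DP and $(\alpha,C)$-accurate for all $\beta$-pairs on $\mathbb R$. Then $\epsilon\ge\max\{\alpha,m\}\beta$.*

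The negative statements are proved in App. A.2. The rest of this section proves Theorem 2(a).

### 4.2 From covers to mechanisms

Rescaling an $m$-dimensional noise distribution changes its log-density near the centre at rate $m$. This is the source of the condition $m\beta\le\epsilon$. We choose noise with very little mass near its centre, and conceal that part under a second density. Put
$$w_x(y)=1+|y-f(x)|/c(x).$$

**Definition 5 (cover).** A *$(\mu,\Lambda)$-cover* of a $1$-pair $(f,c)$ is a family of measurable functions $D_x:\mathbb R^m\to[0,\infty]$ such that

- (C1) $x\mapsto D_x(y)$ is $\mu$-smooth for each $y$;
- (C2) $D_x(y)\ge c(x)^{-m}$ whenever $|y-f(x)|<c(x)$;
- (C3) $\int w_x^\alpha D_x\le\Lambda$ for each $x$.

Necessarily $\Lambda\ge1$. The set where $D_x=\infty$ is null and independent of $x$, so we ignore it.

**Lemma 1.** *Let $\alpha<\mu<\epsilon$. Let $\mathcal F$ be a class of $1$-pairs, closed under $(f,c)\mapsto(f,tc)$ for $t\ge1$, whose members all have $(\mu,\Lambda)$-covers. Then $\mathcal F$ is $(\epsilon,\alpha)$-feasible, with a constant depending only on $m,\alpha,\mu,\epsilon,\Lambda$.*

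*Proof.* Let $\delta=(\epsilon-\mu)/2$. Multiplying $c$ by $1+(m+\mu)/\delta$ changes the accuracy constant only by this factor. We may therefore assume
$$\mathrm{DS}_f\le\frac{\delta}{m+\mu}\,c .\tag{2}$$
Let $D$ be a cover of this pair, and put
$$Z(x)=\int D_x,\qquad\eta=\frac{\delta}{(\mu+\delta)\Lambda},\qquad T^\mu=\frac{\mu+\delta}{\delta\eta}>1 .$$
With $\bar t=\max\{1,t\}$, define
$$h(t)=A\,\bar t^{\,-m}\min\{\bar t/T,\;T/\bar t\}^{\mu},\qquad h_x(y)=c(x)^{-m}\,h\!\left(\frac{|y-f(x)|}{c(x)}\right),$$
where $A$ makes $h_x$ a probability density. The range $t\ge T$ has mass $Am/\mu$, so $A\le\mu/m$. The mechanism samples from the probability density
$$\pi_x=\eta D_x+(1-\eta Z(x))\,h_x .\tag{3}$$

*Privacy.* Fix $y$. Where $|y-f(x)|<c(x)$, we have $h_x=AT^{-\mu}c(x)^{-m}$. By (C2),
$$|\dot h_x|\le mh_x\le\mu T^{-\mu}D_x\le\delta\eta D_x .$$
Elsewhere,
$$\ln h_x=\ln A-m\ln|y-f(x)|-\mu\,\bigl|\ln|y-f(x)|-\ln(Tc(x))\bigr| .$$
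There, by (2), $\ln|y-f(x)|$ changes at rate at most $\delta/(m+\mu)$, so $|\dot h_x|\le(\mu+\delta)h_x$. In both cases,
$$|\dot h_x|\le(\mu+\delta)h_x+\delta\eta D_x .$$

The function $Z$ is $\mu$-smooth and $\eta Z\le\delta/(\mu+\delta)$. Hence $\eta|\dot Z|\le\mu\eta Z\le\delta(1-\eta Z)$. Differentiating (3) now gives
$$|\dot\pi_x|\le(\mu+\delta)\,\eta D_x+(\mu+2\delta)(1-\eta Z)h_x\le\epsilon\,\pi_x .$$
Thus $\pi_x(y)$ is $\epsilon$-smooth in $x$, and integration over $y$ gives $\epsilon$-DP.

*Accuracy.* By (C3), the $\alpha$-th moment of $|y-f(x)|/c(x)$ under $\pi_x$ is at most
$$\eta\Lambda+T^\alpha+Am\int_T^\infty t^{\alpha-1}(T/t)^\mu\,dt\le1+T^\alpha\Bigl(1+\frac{\mu}{\mu-\alpha}\Bigr).\qquad\square$$

### 4.3 Constructing covers

Our estimates use the smoothness of $c$ from both ends of a segment, which halves the exponent.

**Lemma 2.** *Every $1$-pair satisfies*
$$|f(x)-f(x')|+c(x)+c(x')\le2\sqrt{c(x)c(x')}\;e^{\|x-x'\|/2}.$$

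*Proof.* With $d=\|x-x'\|$, we have
$$|f(x)-f(x')|\le\int_0^d\min\{c(x)e^t,\;c(x')e^{d-t}\}\,dt .$$
By smoothness, the two exponentials meet in $[0,d]$. Their common value is $v=\sqrt{c(x)c(x')}\,e^{d/2}$, and the integral equals $2v-c(x)-c(x')$. $\square$

With $\sup\emptyset=0$, define
$$G_{x,r}(y)=\sup\{c(x')^{-m}:\ x'\in U,\ \|x'-x\|\le r,\ |y-f(x')|<c(x')\}.$$
This function is lower semicontinuous. Informally, its integral counts the distinguishable answers within distance $r$ of $x$. We say that a $1$-pair has *growth $(k,B)$* if $\int G_{x,r}\le Be^{mkr}$ for all $x$ and all integers $r\ge1$.

**Lemma 3.** *If a $1$-pair has growth $(k,B)$ and $\mu>\Gamma_\alpha(k)$, then it has a $(\mu,\Lambda)$-cover, with $\Lambda$ depending only on $m,\alpha,\mu,k,B$.*

*Proof.* Let
$$D_x(y)=\sup\{e^{-\mu\|x-x'\|}c(x')^{-m}:\ x'\in U,\ |y-f(x')|<c(x')\}.$$
The triangle inequality gives (C1), and the choice $x'=x$ gives (C2). Moreover,
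$$D_x\le\sum_{r\ge1}e^{-\mu(r-1)}G_{x,r}.$$
For (C3) it therefore suffices to show that
$$\int w_x^\alpha G_{x,r}=O\bigl(re^{\Gamma_\alpha(k)r}\bigr).\tag{4}$$

If $x'$ occurs in the supremum defining $G_{x,r}(y)$, then Lemma 2 gives
$$c(x)w_x(y)\le2\sqrt{c(x)c(x')}\,e^{r/2}.$$
Hence $c(x')\ge c(x)w_x(y)^2/(4e^r)$. Since $c(x')\le e^rc(x)$, also $w_x(y)\le2e^r$. It follows that
$$\int w_x^mG_{x,r}\le(4e^r)^m\int_0^{2e^r-1}\frac{mt^{m-1}}{(1+t)^m}\,dt\le m4^m(r+1)e^{mr}.$$
If $\alpha\ge m$, multiplying by $(2e^r)^{\alpha-m}$ proves (4). If $\alpha<m$, then (4) follows from Hölder's inequality,
$$\int w_x^\alpha G_{x,r}\le\Bigl(\int w_x^mG_{x,r}\Bigr)^{\alpha/m}\Bigl(\int G_{x,r}\Bigr)^{1-\alpha/m}.\qquad\square$$

The geometry of $X$ enters through a greedy selection, as in Vitali's covering lemma.

**Lemma 4.** *For $k>\kappa(X)$, every $1$-pair has growth $(k,\,2^{m+1}N_X(k))$.*

*Proof.* By Lindelöf's theorem, $G_{x,r}$ is the supremum over a countable set of points $x'$. By monotone convergence, it suffices to treat a finite set.

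Choose a point $x_1$ of this set with the least value of $c$, and delete all points within distance $2kr$ of it. Repeat until no points remain. The chosen points $x_i$ lie in a ball of radius $r$ and are more than $2kr$ apart, so there are at most $N_X(k)$ of them.

Let $x'$ be deleted in step $i$, and let $|y-f(x')|<c(x')$. Then $c(x')\ge c(x_i)$. By Lemma 2, also $|y-f(x_i)|\le2\sqrt{c(x')c(x_i)}\,e^{kr}$. With $s_i=2c(x_i)e^{kr}$, these two inequalities give
$$c(x')^{-m}\le c(x_i)^{-m}\min\Bigl\{1,\ \bigl(s_i/|y-f(x_i)|\bigr)^{2m}\Bigr\}.$$
The integral of the right side over $y$ is $2s_i^mc(x_i)^{-m}=2^{m+1}e^{mkr}$. Sum over $i$. $\square$

*Proof of Theorem 2(a).* Choose $k>\kappa(X)$ and $\mu$ with $\Gamma_\alpha(k)<\mu<\epsilon$. Apply Lemmas 4, 3 and 1 in this order. $\square$

## 5 Application to SQL Queries

### 5.1 Banach spaces of tables

Following [12], let the rows of a table lie in a finite-dimensional normed space $R\ne\{0\}$. A table $x\in R^n$ has the norm $\|(\|x_1\|,\dots,\|x_n\|)\|_p$.

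**Definition 6.** A pair $(f,c)$ on $R^n$ is a *row-wise $\beta$-pair* if there are functions $c_1,\dots,c_n$ on $R$ such that

- for each $i$ and all values of the other rows, $(x_i\mapsto f(x),\,c_i)$ is a $\beta$-pair on $R$;
- $c(x)=\|(c_1(x_1),\dots,c_n(x_n))\|_q$.

Changing one row at a time and applying Hölder's inequality shows that this is a $\beta$-pair. If the $(g_i,c_i)$ are $\beta$-pairs, then $f(x)=\sum_ig_i(x_i)$ is an example, and $c$ is the bound that [12] uses for sums. This covers single-table `SUM` and `COUNT` queries with sigmoid filters. The aggregates $\min_ig_i(x_i)$ and $\max_ig_i(x_i)$ are also examples.

Let $\mathcal R_p$ be the class of row-wise $\beta$-pairs with a fixed row space $R$ and any number of rows.

### 5.2 Rows combined by the $\ell_1$-norm

Since $\kappa(\ell_1)=1$, general queries under this norm do not allow $\beta>\epsilon/m$. Row-wise queries do.

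**Theorem 3.** *If $\epsilon>\Gamma_\alpha(\frac12)\beta=\max\{\alpha,\frac{m+\alpha}2\}\beta$, then $\mathcal R_1$ is $(\epsilon,\alpha)$-feasible. The mechanism evaluates $f$ once and each $c_i$ at most twice, and uses $O(n)$ further real operations and samples from fixed distributions. If $\epsilon<\Gamma_\alpha(\frac12)\beta$, then $\mathcal R_1$ is not $(\epsilon,\alpha)$-feasible, even if restricted to sums.*

*Proof.* The last statement is proved in App. A.3. For the rest, choose $a>\alpha$, $\lambda>\max\{a,(m+a)/2\}$ and $\tau\in(0,\frac14]$ so that $\mu=\lambda+5\tau<\epsilon$. We use independent random variables with the following densities:

- $V\in\mathbb R$ has density proportional to $\min\{e^{\tau v},e^{-av}\}$;
- $\xi,\xi_1,\dots,\xi_n\in R$ have density proportional to $e^{-\lambda\|\xi\|}$;
- $\zeta\in\mathbb R^m$ has density $K(z)$ proportional to $(1+|z|)^{-m-a}$.

For $H\ge e$, let $Q=(1+2\sqrt{e/H}\,e^{\|\xi\|/2})^{m+a}$. It is integrable because $\lambda>(m+a)/2$, and it decreases to $1$ as $H\to\infty$. By dominated convergence, we can fix $H\ge(m+a)e/\tau$ such that
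$$(1-\tau)\,\mathbf EQ\le1,\qquad(1-\tau)\,\mathbf E\bigl[Q^{-1};\ \|\xi\|\le\ln H-1\bigr]\ge1-2\tau.\tag{5}$$

Consider the following procedure, which may abort.

1. Set $\sigma=c(x)e^V$.
2. Mark each row $i$ independently with probability $\chi_i(x_i)$, where $\chi_i(u)=\min\{1,(\ln(c_i(u)/\sigma))_+\}$.
3. For each unmarked row, set $v_i=x_i$. For each marked row, set $v_i=x_i+\xi_i$, abort independently with probability $\tau$, and also abort if $c_i(v_i)>H\sigma$.
4. Output $f(v)+H\sigma\zeta$.

Let $P_x$ be the sub-probability density of the output, and let $P_{x,\sigma}$ be this density for a given $\sigma$. If $\sigma>c(x)=\max_ic_i(x_i)$, then no row is marked, and
$$P_{x,\sigma}(y)=(H\sigma)^{-m}K\bigl((y-f(x))/(H\sigma)\bigr).\tag{6}$$
We show that a constant multiple of $P$ is a cover.

*Smoothness for fixed $\sigma$.* We claim that $P_{x,\sigma}(y)$ is $(\lambda+4\tau)$-smooth in $x$. Since row distances add up, it suffices to vary one row $u=x_i$. Condition on a non-aborting outcome of the other rows, whose distribution does not depend on $u$. Let $g$ be $f$ as a function of row $i$. Up to the factor $(H\sigma)^{-m}$, the conditional density is $\Phi=(1-\chi_i)F+\chi_i\widetilde F$, where
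$$F(u)=K\Bigl(\frac{y-g(u)}{H\sigma}\Bigr),\qquad\widetilde F(u)=(1-\tau)\,\mathbf E\bigl[F(u+\xi);\ c_i(u+\xi)\le H\sigma\bigr].$$
The function $\widetilde F$ is a convolution of a nonnegative function with the density of $\xi$, so it is $\lambda$-smooth. Where $c_i(u)>e\sigma$, we have $\Phi=\widetilde F$.

Now let $c_i(u)\le e\sigma$. Then $|\dot F|\le(m+a)(e/H)F\le\lambda F$. The event $c_i(u+\xi)\le H\sigma$ holds whenever $\|\xi\|\le\ln H-1$. On this event, Lemma 2 gives
$$|g(u+\xi)-g(u)|\le2\sqrt{eH}\,\sigma e^{\|\xi\|/2},$$
and so $Q^{-1}\le F(u+\xi)/F(u)\le Q$. By (5), $(1-2\tau)F\le\widetilde F\le F$ at $u$. In particular, $F\le2\Phi$. As $|\dot\chi_i|\le1$,
$$|\dot\Phi|\le\lambda\Phi+|F-\widetilde F|\le(\lambda+4\tau)\Phi .$$
Averaging over the other rows proves the claim.

*(C1).* The density of $\ln\sigma$ is a constant multiple of $\min\{(\sigma/c(x))^\tau,(c(x)/\sigma)^a\}$. Consider its product with $P_{x,\sigma}(y)$ as a function of $x$. Where $c(x)\ge\sigma$, its relative rate of change is at most $\tau+(\lambda+4\tau)=\mu$. Where $c(x)<\sigma$, this rate is at most $a+(m+a)/H\le\mu$, by (6). Integrating over $\ln\sigma$ shows that $P_x(y)$ is $\mu$-smooth.

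*(C2).* Apply (6) on the event $0<V<1$. For $|y-f(x)|<c(x)$, this gives $P_x(y)\ge b\,c(x)^{-m}$, where
$$b=\Pr[0<V<1]\,(eH)^{-m}\,2^{-m-a}K(0).$$
We take $D_x=P_x/b$.

*(C3).* Let $S$ be the set of marked rows, and suppose that the procedure does not abort. For $i\in S$ we have $\sigma<c_i(x_i)\le c(x)$, and hence $c_i(v_i)\le Hc(x)$. Applying Lemma 2 to each marked row, we see that the output $Y$ satisfies
$$|Y-f(x)|/c(x)\le He^V|\zeta|+2\sqrt H\sum_{i\in S}e^{\|\xi_i\|/2}.$$
The first term has a finite $\alpha$-th moment because $a>\alpha$. Given $S$ with $|S|=j$, the procedure survives the coin tosses of step 3 with probability $(1-\tau)^j$, independently of the $\xi_i$. So the $\alpha$-th moment of the sum over non-aborting runs is at most
$$\sup_j\,(1-\tau)^jj^{\alpha+1}\cdot\mathbf Ee^{\alpha\|\xi\|/2}<\infty .$$
This proves (C3), with $\Lambda$ independent of $n$ and of the pair.

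*Sampling.* Apply Lemma 1, with the $c_i$ rescaled as in its proof, and with $\Lambda$ increased so that $\eta\le b$. To sample from (3), run the procedure with probability $\eta/b$. If it is not run, or if it aborts, sample from $h_x$. The value $Z(x)$ need not be computed. $\square$

### 5.3 Rows combined by other $\ell_p$-norms

For $p>1$, a small value of $c(x)$ also limits how many rows can be sensitive. This raises the threshold further.

**Theorem 4.** *Let $1<p<\infty$ and*
$$k_p=\frac{q}{\bigl((m+2q)^q-m^q\bigr)^{1/q}} .$$
*If $\epsilon>\Gamma_\alpha(k_p)\beta$, then $\mathcal R_p$ is $(\epsilon,\alpha)$-feasible. If $\epsilon<mk_p\beta$, then it is not $(\epsilon,\alpha)$-feasible for any $\alpha>0$, even if restricted to sums.*

The proof is in App. A.4. Letting $\alpha\to0$, the threshold is exactly $\beta=\epsilon/(mk_p)$. For $p=2$ we have $k_2=1/\sqrt{2m+4}$.

## 6 How to Choose $\beta$

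The table lists the ranges of $\beta$ that give error $O(c(x)/\beta)$ at any fixed confidence level.

| Setting | $m=1$ | General $m$ |
|---|---|---|
| Generalized Cauchy noise [12] | $\beta<\epsilon/2$ | not treated |
| Best earlier noise distributions [10, 17] | $\beta<\epsilon$ | $\beta<\epsilon/m$ |
| Any query on $\ell_2$ (Theorem 2) | $\beta<\sqrt2\,\epsilon$ | $\beta<\sqrt2\,\epsilon/m$ |
| Row-wise, $\ell_1$ (Theorem 3) | $\beta<2\epsilon$ | $\beta<2\epsilon/m$ |
| Row-wise, $\ell_2$ (Theorem 4) | $\beta<\sqrt6\,\epsilon$ | $\beta<\sqrt{2m+4}\,\epsilon/m$ |

A large $\beta$ pays off when the data are far from the sensitive region. Consider the filtered sum
$$f(x)=\sum_{i=1}^n\frac{a_i}{1+e^{-2\epsilon x_i}}$$
on $\ell_1^n$, with public weights $a_i\in[\frac12,1]$. Let $\rho=\min_i|x_i|$ be the distance from the filter boundary.

At the boundary, the derivative sensitivity is at least $\epsilon/4$. So every $\beta$-smooth upper bound with $\beta\le\epsilon$ is at least $(\epsilon/4)e^{-\epsilon\rho}$. On the other hand, $c_i(u)=2\epsilon e^{-\beta|u|}$ is a valid row bound for each $\beta<2\epsilon$. For every fixed $\delta\in(0,1)$, Theorem 3 therefore gives error $O(e^{-(2-\delta)\epsilon\rho})$ with probability $0.99$, uniformly in $n$ and $x$.

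## 7 Limitations and Future Work

Our constants are not optimized. They depend on $m$ and grow as $\beta$ approaches the threshold, so for $\beta$ well below $\epsilon/m$ the earlier distributions remain preferable. The gain concerns quantiles and moments of order $\alpha<m$, which include the mean squared error when $m\ge3$. For $\alpha\ge m$, Theorem 2(b) shows that the condition $\epsilon\ge\alpha\beta$ cannot be relaxed.

The mechanisms of Theorems 2 and 4 take a supremum over all databases, and we do not claim that they are efficient. We leave open the cases of equality, and the exact dependence on $\alpha$ in Theorem 4. Joins in which the influence of a row depends on other sensitive rows are in general covered only by Theorem 2.

## 8 Conclusion

The condition $m\beta\le\epsilon$ is a restriction on mechanisms that see only the answer and its smooth bound. For general mechanisms, the hypotheses of [12] support every $\beta$ below $\epsilon/(m\kappa(X))$ and none above it. Row-wise aggregates allow more, and under the $\ell_1$-norm this costs only linear time.

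## A Postponed Proofs

### A.1 Proof of Proposition 1

Let $\kappa_p=2^{-1/\max\{p,q\}}$. Give $\{1,\dots,N\}$ and its square the uniform probability measures. The operator $(t_i)\mapsto(t_i-t_j)$ has norm at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By Riesz–Thorin interpolation, its norm on $L_p$ is at most $2\kappa_p$.

Apply this to each coordinate of $N$ points of the unit ball with distances greater than $2k$. Summing over coordinates gives $(1-1/N)k^p\le\kappa_p^p$, which bounds $N$ if $k>\kappa_p$.

Conversely, take independent random vectors whose coordinates are independent copies of a variable $W$. For $p\ge2$, let $W$ be a uniform sign. For $p<2$, let it be Bernoulli with a small mean $t$. If $W'$ is an independent copy, then $\mathbf E|W-W'|^p/\mathbf E|W|^p$ equals $2^{p-1}$ or $2(1-t)$, respectively. This is equal or arbitrarily close to $(2\kappa_p)^p$.

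By Hoeffding's inequality and a union bound, there are $e^{\Omega(n)}$ such vectors for which the $p$-th powers of all norms and distances are within any prescribed relative error of their means. Rescaling gives (1) with $\kappa_p$. Hence $\kappa(\ell_p)\ge\kappa_p$. $\square$

### A.2 Proofs of Theorem 2(b), Corollary 1 and Proposition 2

We may assume $C\ge1$, and we put $C_1=2^{1/\alpha}C$. The *target* of $x$ is the closed ball with centre $f(x)$ and radius $C_1c(x)$.

**Lemma 5.** *Let $M$ be $\epsilon$-DP and $(\alpha,C)$-accurate for a $1$-pair. If $N$ points within distance $d$ of $x_0$ have disjoint targets, then $Ne^{-\epsilon d}\le2$. If all these targets are at distance at least $\Delta$ from $f(x_0)$, then $\Delta^\alpha Ne^{-\epsilon d}\le2(Cc(x_0))^\alpha$.*

*Proof.* By Markov's inequality, $M(x)$ lies in the target of $x$ with probability at least $1/2$. So $M(x_0)$ lies in each of the $N$ targets with probability at least $e^{-\epsilon d}/2$. $\square$

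We also use the following fact: for each $t>0$, the annulus $\{\frac14\le|b|\le\frac12\}$ contains at least $(4t)^{-m}$ points more than $t$ apart. Indeed, its volume is at least $4^{-m}$, and the closed $t$-balls around a maximal such set cover it.

*Proof of Theorem 2(b).* Assume feasibility with constant $C$.

*Step 1: $\epsilon\ge\alpha$.* Take a unit vector $v\in X$, a functional $\phi$ with $\|\phi\|=\phi(v)=1$, and a unit vector $b\in\mathbb R^m$. Define the $1$-pair
$$c(x)=\min\{1,e^{\phi(x)}\},\qquad f(x)=b\int_0^{\phi(x)}\min\{1,e^t\}\,dt .$$
Apply Lemma 5 to $x_0=-rv$ and the single point $(C_1+1)v$, with $\Delta=1$. We get $e^{-\epsilon(r+C_1+1)}\le2C^\alpha e^{-\alpha r}$ for all $r>0$, so $\epsilon\ge\alpha$. This finishes the proof unless $\alpha<m$ and $\kappa=\kappa(X)>0$, which we now assume.

*Step 2: separated points.* Fix $\theta\in(0,1)$. The unit ball contains arbitrarily large sets with distances greater than $2\sqrt\theta\,\kappa$. At most $N_X(\kappa/\sqrt\theta)<\infty$ points of such a set have norm at most $\theta$. So there are arbitrarily large families satisfying (1).

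Take $r$ with $e^{\kappa r}\ge8C_1$. Put $\rho=\kappa r>1$ and $N=\lceil(e^\rho/(8C_1))^m\rceil$. From $N$ vectors satisfying (1), form $x_i=ru_i/\theta$. Then $r<\|x_i\|\le r/\theta$ and $\|x_i-x_j\|>2\rho$.

The norm need not be differentiable, so we replace it. Let $\phi_1,\dots,\phi_J$ be norming functionals of all the vectors $x_i$ and $x_i-x_j$. For a large integer $s$, the seminorm
$$\nu(x)=\Bigl(\frac1J\sum_{l=1}^J\phi_l(x)^{2s}\Bigr)^{1/(2s)}\le\|x\|$$
satisfies $\nu(x_i)>r$ and $\nu(x_i-x_j)>2\rho$. It is continuously differentiable where it is nonzero.

*Step 3: the pair.* Choose $b_1,\dots,b_N$ in the annulus, more than $2C_1e^{-\rho}$ apart. Choose a $C^1$ function $\psi$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, with $|\psi'(t)|\le2e^t$. It exists because $\int_{-1}^02e^t\,dt>1$. Put
$$f(x)=\sum_ib_i\,\psi\bigl(\nu(x-x_i)-\rho\bigr),\qquad c(x)=\min\Bigl\{e^{\nu(x)-r+\rho},\ \min_ie^{\nu(x-x_i)-\rho}\Bigr\}.$$
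Then $f$ is $C^1$ and $c$ is $1$-smooth. The sets $\{\nu(x-x_i)<\rho\}$ are disjoint, and $df$ vanishes outside them. On the $i$-th set, all other terms in the definition of $c$ exceed $1$, so $\|df_x\|\le e^{\nu(x-x_i)-\rho}=c(x)$. Thus $(f,c)$ is a $1$-pair.

We have $f(0)=0$, $c(0)\le e^{-(1-\kappa)r}$, $f(x_i)=b_i$ and $c(x_i)=e^{-\rho}$. The targets of the $x_i$ are disjoint and at distance at least $1/8$ from $0$. Lemma 5 with $x_0=0$ gives
$$e^{(\Gamma_\alpha(\kappa)-\epsilon/\theta)r}\le2\,(8C)^\alpha(8C_1)^m.\tag{7}$$
Letting $r\to\infty$ and then $\theta\to1$ yields $\epsilon\ge\Gamma_\alpha(\kappa)$. $\square$

*Proof of Corollary 1.* The upper bound follows from Theorem 2(a), as $\ell_p^n$ is a convex subset of $\ell_p$. If $\epsilon<\alpha$, Step 1 shows that no finite constant exists.

If $\alpha\le\epsilon<\Gamma_\alpha(\kappa)$, choose $\theta$ with $\epsilon/\theta<\Gamma_\alpha(\kappa)$. The construction above needs $N\le e^{m\kappa r}$ vectors. Proposition 1 supplies them in $\ell_p^n$ for some $r=\Omega(n)$. For this $r$, either $8C_1>e^{\kappa r}$ or (7) holds. In both cases $C\ge e^{\Omega(n)}$. $\square$

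*Proof of Proposition 2.* Step 1 gives $\epsilon\ge\alpha$. Now take $c(u)=e^{-u}$ and $f_b(u)=(1-e^{-u})b$ for $|b|\le1$. At $u=0$, the rule uses the same distribution for all $b$. At $u=r$, there are $\Omega(e^{mr})$ choices of $b$ with disjoint targets. The common distribution gives each target probability at least $e^{-\epsilon r}/2$. Letting $r\to\infty$ gives $\epsilon\ge m$. $\square$

### A.3 The lower bound in Theorem 3

By composing with a norming functional, it suffices to treat $R=\mathbb R$, here and in the lower bound of App. A.4.

For $0<s\le1\le H$ and $|b|\le H$, define an *$(s,H,b)$-row* by
$$d=\ln(4H^2/s),\qquad c_*(u)=\min\{se^u,e^{d-u}\},\qquad g(u)=b\,\frac{\int_0^uc_*}{\int_0^dc_*}.$$
Since $\int_0^dc_*=4H-s-1\ge H$, the pair $(g,c_*)$ is a $1$-pair. *Switching* the row means moving it from $0$ to $d$. This changes $(g,c_*)$ from $(0,s)$ to $(b,1)$.

For large $H$, take $\Omega(H^m)$ vectors $b_i$ with $H/2\le|b_i|\le H$, more than $2C_1$ apart. Let $f$ be the sum of the $(1,H,b_i)$-rows. At the zero table, $f=0$ and $c=1$. Switching row $i$ gives $f=b_i$ and $c=1$, at distance $\ln(4H^2)$. Lemma 5 with $\Delta=H/4$ gives $H^{m+\alpha-2\epsilon}=O(1)$.

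Hence feasibility implies $2\epsilon\ge m+\alpha$. It also implies $\epsilon\ge\alpha$, by Step 1 of App. A.2 applied to a single row. $\square$

### A.4 Proof of Theorem 4

Put $\omega=m/(m+2q)$. Then
$$m(1-\omega)=2q\omega,\qquad mk_p=q\omega(1-\omega^q)^{-1/q}.\tag{8}$$

**Upper bound.** Fix $\delta\in(0,1)$ and $J=\lceil\delta^{-p}\rceil$. We show that all pairs in $\mathcal R_p$ have growth $(k_p+3\delta,B)$ for a common $B$. For small $\delta$, Lemmas 3 and 1 then give the claim. Implied constants depend only on $m,p,\delta$ and $\dim R$.

Fix $x$ and an integer $r\ge1$. Number the rows so that $c_1(x_1)\ge c_2(x_2)\ge\cdots$. Split the ball of radius $r$ around $x$ into at most $2r+1$ layers, each defined by a condition $\sigma/e<c(x')\le\sigma$. A layer contributes to $\int G_{x,r}$ at most $(e/\sigma)^m$ times the volume of the $\sigma$-neighbourhood of its image under $f$. Fix one layer.

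*The influence of a row.* For $x'$ in the layer, put $r_i=\|x_i'-x_i\|$. Call row $i$ *heavy* if $r_i>\delta r$, and *light* otherwise. At most $J$ rows are heavy.

Let $i>2J$. At least $i/2$ of the rows $j\le i$ are light, and each of them has $c_j(x'_j)\ge e^{-\delta r}c_i(x_i)$. Since $c(x')\le\sigma$, we get $c_i(x_i)\le2\sigma e^{\delta r}i^{-1/q}$. By Lemma 2, moving row $i$ between $x'_i$ and $x_i$ changes $f$ by at most
$$3\sigma e^{\delta r/2+L_i},\qquad\text{where }L_i=\tfrac12\bigl(r_i-q^{-1}\ln i\bigr),\tag{9}$$
whatever the values of the other rows.

*Selecting rows.* Let $i_1,\dots,i_l$ be the heavy rows with $i>2J$ and $L_i>0$, in order of decreasing $L_i$. Set $L_{i_{l+1}}=0$. Consider the numbers
$$mL_{i_j}+\sum_{s<j}\ln i_s\qquad(1\le j\le l+1).$$
Average them with weights $(1-\omega)\omega^{j-1}$ for $j\le l$, and $\omega^l$ for $j=l+1$. By (8) and Hölder's inequality, the average is
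$$\sum_{j\le l}\omega^j\bigl(2qL_{i_j}+\ln i_j\bigr)=q\sum_{j\le l}\omega^jr_{i_j}\le mk_pr .$$
Choose $j$ whose number is at most $mk_pr$, and let $I=\{i_1,\dots,i_{j-1}\}$. Then
$$L(I):=k_pr-\frac1m\sum_{i\in I}\ln i\ \ge\ L_{i_j}\ \ge\ 0 .$$
Heavy rows $i>2J$ outside $I$ have $L_i\le L(I)$, and light rows have $L_i\le\delta r/2$. So (9) is at most $3\sigma e^{\delta r+L(I)}$ for every $i>2J$ outside $I$.

*Counting.* Partition the ball of radius $r$ in $R$ into $O(1)$ cells of diameter at most $\delta r$. Call row $i$ *recorded* if $i\in I$ or $i\le2J$. The *type* of $x'$ consists of $I$ and the cells containing $x'_i-x_i$ for the recorded rows. Each $I$ gives $O(1)$ types.

Let $x',x''$ have the same type, and change $x'$ into $x''$ one row at a time. At most $2J$ unrecorded rows are heavy for one of them. Moving such a row via $x_i$ changes $f$ by at most $6\sigma e^{\delta r+L(I)}$. Every other row moves by at most $2\delta r$, and together these rows change $f$ by at most
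$$e^{2\delta r}\sum_ic_i(x'_i)\,\|x'_i-x''_i\|\le2r\sigma e^{2\delta r}.$$
The image of a type therefore has diameter $O(r\sigma e^{2\delta r+L(I)})$. Its $\sigma$-neighbourhood has volume
$$O\Bigl(r^m\sigma^me^{m(k_p+2\delta)r}\prod_{i\in I}\frac1i\Bigr).$$

We have $|I|\le J$, and $L(I)\ge0$ forces $i\le e^{mk_pr}$ for $i\in I$. By the bound on harmonic sums, $\sum_I\prod_{i\in I}1/i\le(2+mk_pr)^J$. Summing over types and layers,
$$\int G_{x,r}=O\bigl(r^{m+J+1}e^{m(k_p+2\delta)r}\bigr)=O\bigl(e^{m(k_p+3\delta)r}\bigr).$$

**Lower bound.** Assume feasibility with constant $C$. Fix an integer $l\ge1$ and let $r$ be large; implied constants are now independent of $r$. For $1\le j\le l$, put
$$\rho_j=r(1-\omega^q)^{1/p}\omega^{(q-1)(j-1)},\qquad L_j=\frac qm\sum_{s=j}^l\omega^{s-j+1}\rho_s,$$
and let $L_{l+1}=0$. Then $\sum_j\rho_j^p\le r^p$, the $L_j$ decrease, and (8) gives
$$\rho_j=2L_j+\frac mq(L_j-L_{j+1}),\qquad L_1=(1-\omega^{ql})k_pr .$$

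Let $\mathcal N_j$ be an $e^{L_{j+1}}$-net in the ball of radius $e^{L_j}$ of $\mathbb R^m$, of size $n_j\le(3e^{L_j-L_{j+1}})^m$. By successive approximation, each point of the ball of radius $e^{L_1}$ is within distance $1$ of a sum $b_1+\dots+b_l$ with $b_j\in\mathcal N_j$.

Let the $j$-th group of rows contain one $(n_j^{-1/q},e^{L_j},b)$-row for each $b\in\mathcal N_j$, and let $f$ be the sum of all rows. Switching a row of group $j$ moves it by
$$\ln4+2L_j+q^{-1}\ln n_j\le\rho_j+O(1).$$
Starting from the zero table, switch one row in each group. The resulting table has norm at most $r+O(1)$, and satisfies $c\le(2l)^{1/q}$ and $f=b_1+\dots+b_l$.

These values of $f$ come within distance $1$ of every point in a ball of radius $e^{L_1}$, and the targets have bounded radii. So $\Omega(e^{mL_1})$ of the tables have disjoint targets. Lemma 5 gives $e^{mL_1-\epsilon r}=O(1)$, and hence $\epsilon\ge(1-\omega^{ql})mk_p$. Letting $l\to\infty$ completes the proof. $\square$
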